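# Multi-item Profit Maximization with Independent Buyers: Competing with All Deterministic Truthful Mechanisms at the Single-Buyer Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a multi-item mechanism from samples when the buyers are independent of one another but each buyer's values are arbitrarily correlated. We show that the designer need not fix a parameterized class of mechanisms. It suffices to control the menu that one buyer faces, and that menu may depend arbitrarily on the other bids. For $n$ unit-demand buyers, $m$ items, and bounded values and marginal costs, $\tilde O(m/\epsilon^2)$ samples yield a randomized, exactly dominant-strategy truthful mechanism that earns within $\epsilon$ per buyer of the best deterministic truthful mechanism. This bound is independent of $n$ and tight up to logarithmic factors. The same theorem covers combinatorial valuations, lottery menus, and two-part tariffs. Under hard supply constraints, polynomially many samples yield either a dominant-strategy mechanism that rarely oversells or a Bayesian incentive compatible mechanism that never does. We prove that obtaining dominant strategies without overselling can require exponentially many samples.

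## 1 Introduction

A seller with several items and several buyers seldom knows the distribution of the buyers' values, but she often has past bids. The usual way to use them is to choose a parameterized class of truthful mechanisms and tune the parameters on the data. Balcan, Sandholm, and Vitercik (2017) gave a general analysis of this approach. They call a class *$(d,t)$-delineable* if it has $d$ parameters and, for any fixed bids, $t$ hyperplanes cut the parameter space into regions on which profit is linear. For such a class, about $d\log(dt)/\epsilon^2$ samples prevent overfitting.

This guarantee is relative to the chosen class, and expressive classes need many parameters to describe how the offer to one buyer responds to the other bids. Affine maximizer auctions already have about $(n+1)^m$ parameters, and they are only a subclass of the deterministic truthful mechanisms.

When all item values are independent, polynomially many samples suffice to compete with every mechanism, if approximate incentives are allowed (Gonczarowski and Weinberg, 2018). When a buyer's values are correlated, this is impossible even for one unit-demand buyer (Dughmi et al., 2014). That obstacle comes from very long menus of lotteries. A *deterministic* mechanism for one unit-demand buyer is just a list of $m$ prices. With two buyers, however, each buyer's prices are a function of the other's bid, so the deterministic mechanisms form an infinite-dimensional class. We therefore ask:

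*If the buyers are independent, does learning a mechanism for many buyers take more samples than learning a menu for one?*

We show that it does not. Balcan et al. (2017) close their paper by asking whether independence across buyers alone permits better bounds. Our result answers their question for the task of learning a nearly optimal mechanism.

### 1.1 Our contributions

**A general theorem that reduces many buyers to one.** We impose delineability only on the menus shown to a single buyer. We then consider all mechanisms in which each buyer chooses from a possibly random menu whose distribution is determined by the other bids. Production costs may couple the buyers arbitrarily, provided that marginal costs are bounded. This class has no uniform convergence guarantee. Nevertheless, $\tilde O(d\log t/\epsilon^2)$ samples suffice to learn a member that is optimal up to $\epsilon$ per buyer (Theorem 3.5). Table 1 lists the consequences.

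| Menu shown to one buyer | Valuations | Benchmark | Samples |
|---|---|---|---|
| Item prices | Unit-demand | All deterministic truthful mechanisms | $m/\epsilon^2$ |
| Bundle prices | General, $K$ bundles | All deterministic truthful mechanisms | $K/\epsilon^2$ |
| $\ell$ lotteries | Unit-demand or additive | All mechanisms with such menus | $\ell m/\epsilon^2$ |
| Item prices and an entry fee | General | All mechanisms with such menus | $m^2/\epsilon^2$ |
| $\ell$ two-part tariffs | General, $\kappa$ units | All mechanisms with such menus | $\ell\log(2\kappa)/\epsilon^2$ |

*Table 1: Samples, in big-$\tilde O$ notation, that suffice for loss $\epsilon$ per buyer when values and marginal costs are at most 1.*

The key challenge is that there is a menu to learn for every profile of opposing bids, and almost none of these profiles appear in the data. We use two observations. First, if each buyer's menu is random and the seller may correlate the outcomes after seeing all bids, then truthfulness is preserved and profit becomes jointly concave in the menu distributions. Second, by independence, one sample of buyer $j$'s values gives an unbiased gradient for $j$'s menu at *every* opposing profile at once. We can therefore run a separate copy of multiplicative weights at every opposing profile, all on the same samples.

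**Limited supply.** Under hard supply constraints, we learn at the same rate a dominant-strategy mechanism whose probability of overselling vanishes as $N^{-1/2}$, up to logarithms, in the number of samples $N$ (Theorem 4.1). With a few more samples that the buyers do not see, we convert it into a Bayesian incentive compatible mechanism that never oversells (Corollary 4.3).

**Lower bounds.** Our rate for unit-demand buyers is optimal up to logarithms (Theorem 5.1). The relaxations under limited supply are also necessary in general. There is a two-buyer setting in which a learner that never oversells needs $2^{\Omega(m)}$ samples, even if it may violate dominant-strategy incentives by a small constant (Theorem 5.2).

Our guarantees concern samples. The running time of our algorithm is exponential in $n$ and $d$.

### 1.2 Related research

#### 1.2.1 Sample-based mechanism design

Morgenstern and Roughgarden (2016), Balcan et al. (2016, 2017), and Syrgkanis (2017) analyze parameterized multi-item classes. Cai and Daskalakis (2017) and Gonczarowski and Weinberg (2018) assume independent items. Brustle et al. (2020) allow correlations described by graphical models. Narasimhan and Parkes (2016) and Wang et al. (2024) also represent a mechanism by maps from opposing bids to menus, but they restrict the maps to a chosen family. Section 6 compares the guarantees.

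#### 1.2.2 Product distributions

Holzman et al. (2026) characterize uniform estimation on product spaces by the VC dimension along axis-parallel lines. That dimension is infinite for our class (Example 3.2). Subsampling theorems for free games (Aaronson et al., 2014; Bernasconi et al., 2026) concern players who each see one independent input, whereas each of our menus sees all inputs but one. Our random menus are analogous to the no-signaling relaxation of such games.

#### 1.2.3 Techniques

Our update is stochastic mirror descent (Nemirovski et al., 2009) with one learner per information set, as in counterfactual regret minimization (Zinkevich et al., 2007). Mensch and Peyré (2020) update entire functions from samples in optimal transport, and Bhalgat et al. (2013) use multiplicative weights to compute optimal auctions. Learning through a distribution-dependent cover goes back to Benedek and Itai (1991). Exact Bayesian incentives are obtained from fresh samples by Hartline et al. (2011) and Dughmi et al. (2017). Our treatment of atypical bids in Lemma 4.2 is in the spirit of the robustness arguments of Brustle et al. (2020).

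## 2 Preliminaries and notation

There are $n$ buyers and $m$ items. Buyer $j$ can receive any bundle from a finite set $\mathcal Q_j$ that contains the empty bundle $\mathbf 0$. We write $K\ge 2$ for an upper bound on $|\mathcal Q_j|$. For a unit-demand buyer, $\mathcal Q_j$ consists of $\mathbf 0$ and the single items, so $K=m+1$. For general valuations over sets of items, $K=2^m$. Buyer $j$'s valuation is a function $v_j:\mathcal Q_j\to[0,H]$ with $v_j(\mathbf 0)=0$, taken from a known set $\mathcal X_j$.

An allocation $Q=(q_1,\dots,q_n)$ costs $c(Q)$ to produce. We assume only that changing one buyer's bundle changes $c$ by at most $C$, and we write $B=H+C$. For example, the seller may hold a fixed stock and be able to buy more at a high price. Section 4 treats hard constraints.

An *outcome* for buyer $j$ is a pair $y_j=(q_j,\pi_j)$ consisting of a bundle and a payment $\pi_j\ge0$. It gives him utility $v_j(q_j)-\pi_j$. A mechanism $M$ maps each bid profile $v$ to a distribution over $(y_1,\dots,y_n)$, and
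$$\mathrm{profit}_M(v)=\mathbb E\Big[\sum_j\pi_j-c(Q)\Big].$$

A mechanism is *$\eta$-DSIC* if, whatever the others bid, no buyer can raise his expected utility by more than $\eta$ by misreporting. It is *dominant-strategy incentive compatible (DSIC)* if this holds with $\eta=0$. It is *individually rational (IR)* if a truthful buyer has nonnegative expected utility at every profile. *Bayesian incentive compatibility (BIC)* and *interim IR* impose the exact conditions on average over truthful opponents.

Values are drawn from an unknown distribution $\mathcal D=\mathcal D_1\times\cdots\times\mathcal D_n$, where each $\mathcal D_j$ is an arbitrary distribution on $\mathcal X_j$. A *sample* is one profile drawn from $\mathcal D$. We write $\mathrm{profit}_{\mathcal D}(M)=\mathbb E_{v\sim\mathcal D}[\mathrm{profit}_M(v)]$. Total variation distance is denoted by $\mathrm{TV}$, and the set of distributions on $A$ by $\Delta(A)$. We make the customary measurability assumptions. The notation $\tilde O$ hides logarithmic factors, including those in the failure probability.

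## 3 Learning guarantees

### 3.1 General structure: delineable menus

We begin with two examples.

**Example 3.1.** Consider a deterministic, DSIC, IR mechanism for unit-demand buyers. Once $v_{-j}$ is fixed, buyer $j$ faces a vector of $m$ prices. For a fixed $v_j$, his favorite options are determined by $\binom{m+1}{2}$ hyperplanes in the space of price vectors. The map from $v_{-j}$ to the price vector is unrestricted.

**Example 3.2.** This freedom rules out uniform convergence. Suppose two buyers want different items, production is free, buyer 1's value is uniform on $[0,1]$, and buyer 2's value is 1. Given the samples, offer nothing to buyer 1, and offer buyer 2 his item at price 1 only if buyer 1's bid appears in the samples. This mechanism is deterministic and DSIC. It earns 1 on every profile that can be assembled from sampled values, and 0 in expectation.

A *menu class* for buyer $j$ has a finite set of *entries* and a parameter set $\mathcal P_j\subseteq[0,1]^d$. In the menu $p\in\mathcal P_j$, entry $e$ offers a lottery $\phi_p(e)\in\Delta(\mathcal Q_j)$ at a price $\pi_p(e)\ge 0$. One entry always offers $\mathbf 0$ for free. We write $\mathrm{dem}(v_j,p)$ for the set of entries that maximize expected utility. A demanded entry has price at most $H$.

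**Definition 3.3 (Delineable menus).** A menu class is *$(d,t)$-delineable*, for positive integers $d$ and $t$, if:

1. For every $v_j\in\mathcal X_j$, there are $t$ affine functions of $p$ whose signs, in $\{-,0,+\}$, determine $\mathrm{dem}(v_j,p)$.
2. For every entry $e$ and all $p,p'\in\mathcal P_j$,
$$|\pi_p(e)-\pi_{p'}(e)|\le tH\|p-p'\|_\infty\quad\text{and}\quad \mathrm{TV}(\phi_p(e),\phi_{p'}(e))\le t\|p-p'\|_\infty .$$

This is a single-buyer version of the definition of Balcan et al. (2017). We keep track of exact ties because a mechanism may coordinate tie-breaking across buyers to lower its cost.

Let $\mu$ be a distribution over $\mathcal P_j$. A *response of $v_j$ to $\mu$* is any outcome distribution generated as follows: draw $p\sim\mu$, select an entry of $\mathrm{dem}(v_j,p)$ by any possibly random rule, charge its price, and draw its lottery.

**Definition 3.4 (Menu mechanisms).** Fix a menu class for each buyer. The class $\mathcal M$ consists of the mechanisms for which there are maps $v_{-j}\mapsto\mu_j(v_{-j})\in\Delta(\mathcal P_j)$ such that, at every profile $v$ and for every $j$, the distribution of $y_j$ is a response of $v_j$ to $\mu_j(v_{-j})$.

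The maps $\mu_j$ are arbitrary. The tie-breaking and the correlation between different buyers' outcomes may depend on all bids.

Every $M\in\mathcal M$ is DSIC and IR. Indeed, a buyer's bid does not affect the distribution of his menu, and a truthful bid selects a best entry from each menu. The class $\mathcal M$ is also closed under mixtures, since a mixture of responses is a response to the mixture.

### 3.2 General theorem for independent buyers

Throughout the paper, let
$$\gamma(N,\delta)=\sqrt{\frac{d\ln(5tN)+\ln(4/\delta)}{N}}.$$

**Theorem 3.5.** *Suppose each buyer's menu class is $(d,t)$-delineable. There is an algorithm that maps $2N$ samples to a mechanism $\hat M\in\mathcal M$ such that, for every product distribution $\mathcal D$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{profit}_{\mathcal D}(\hat M)\ \ge\ \sup_{M\in\mathcal M}\mathrm{profit}_{\mathcal D}(M)-4nB\,\gamma(N,\delta).$$

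We prove the theorem through three lemmas. The first shows that profit is concave in the menu distributions. The second uses $N$ samples to reduce to finitely many menus. The third uses the other $N$ samples to learn the maps $\mu_j$.

We will use the following replacement principle twice. For outcomes with payments in $[0,H]$, let
$$\mathrm{dist}\big((q,\pi),(q',\pi')\big)=|\pi-\pi'|+C\cdot\mathbf 1[q\ne q']\ \le\ B.$$
Suppose $(y_1,\dots,y_n)$ is random, and each $y_j$ is coupled with another random outcome $y'_j$. Drawing each $y'_j$ from its conditional distribution given $y_j$ produces a joint distribution with the prescribed new marginals. Changing one buyer at a time shows that expected profit falls by at most
$$\sum_j\mathbb E\,\mathrm{dist}(y_j,y'_j).\tag{1}$$

Now fix finite sets $A_j\subseteq\mathcal P_j$. For a profile $v$ and $\mu=(\mu_1,\dots,\mu_n)\in\prod_j\Delta(A_j)$, let $W(v;\mu)$ be the largest expected profit of a joint outcome distribution whose $j$th marginal is a response of $v_j$ to $\mu_j$ for every $j$. This is the value of a finite linear program. It depends on $v$ only through the finitely many sets $\mathrm{dem}(v_j,p)$ with $p\in A_j$.

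**Lemma 3.6.** *The function $W(v;\cdot)$ is concave. If every $\mu_j$ has full support, there are vectors $g_j(v;\mu)\in[0,B]^{A_j}$ such that, for all $\sigma\in\prod_j\Delta(A_j)$,*
$$W(v;\sigma)-W(v;\mu)\le\sum_j\langle g_j(v;\mu),\,\sigma_j-\mu_j\rangle.\tag{2}$$

*Proof.* A mixture of optimal solutions for $\mu$ and $\mu'$ is feasible for the corresponding mixture of $\mu$ and $\mu'$. This proves concavity.

Next, suppose $\mu$ and $\mu'$ differ only for buyer $j$. Take an optimal solution for $\mu$, and couple the menu $p\sim\mu_j$ that generates $y_j$ with $p'\sim\mu'_j$ so that $\Pr[p\ne p']=\mathrm{TV}(\mu_j,\mu'_j)$. Keep the outcome if $p=p'$, and otherwise use any demanded entry of $p'$. By (1) and symmetry,
$$|W(v;\mu)-W(v;\mu')|\le B\cdot\mathrm{TV}(\mu_j,\mu'_j).$$

A concave function has a supergradient at every point in the relative interior of its domain, so some $(g_1,\dots,g_n)$ satisfies (2). Move a small mass $\theta>0$ in $\mu_j$ from $p'$ to $p$. The last display and (2) give $-B\theta\le\theta(g_j[p]-g_j[p'])$. Thus the coordinates of $g_j$ differ by at most $B$. Adding a constant to all of them does not affect (2), so we may place them in $[0,B]$. ∎

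We fix one choice of $g(v;\mu)$, and one optimal solution of the linear program, for each $\mu$ and each pattern of demand sets. For maps $\sigma_j$ defined on opposing profiles, we write $\sigma(v)=(\sigma_1(v_{-1}),\dots,\sigma_n(v_{-n}))$.

**Lemma 3.7.** *From $N$ samples one can construct sets $A_j\subseteq\mathcal P_j$ with $|A_j|\le(2tN)^{2d}$ such that the following holds with probability at least $1-\delta/2$. For every $M\in\mathcal M$, there are maps $v_{-j}\mapsto\sigma_j(v_{-j})\in\Delta(A_j)$ with*
$$\mathbb E_{v\sim\mathcal D}\,W(v;\sigma(v))\ \ge\ \mathrm{profit}_{\mathcal D}(M)-7nB\,\gamma(N,\delta)^2.$$

*Proof.* Let $f(s,d)$ be the largest number of sign vectors realized by $s$ affine functions on $\mathbb R^d$. A new function splits a sign class into at most three parts, and does so only if its zero hyperplane meets the class. Hence $f(s,d)\le f(s-1,d)+2f(s-1,d-1)$, and induction gives $f(s,d)\le(2s+1)^d$.

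Partition $[0,1]^d$ into cubes of side $1/(tN)$. Call two menus of buyer $j$ equivalent if they lie in the same cube and have the same signs on the $tN$ affine functions of his sampled valuations. Let $A_j$ contain one representative of each class, and write $\bar p$ for the representative of $p$. Then $|A_j|\le(tN)^d(2tN+1)^d\le(2tN)^{2d}$. Define
$$\alpha_j=\sup_{p\in\mathcal P_j}\ \Pr_{v_j\sim\mathcal D_j}\big[\mathrm{dem}(v_j,p)\ne\mathrm{dem}(v_j,\bar p)\big].$$

We bound $\alpha_j$ with the $\epsilon$-net theorem (Blumer et al., 1989). It states that if a family of sets cuts out at most $\Pi$ subsets of any $2N$ points and $\alpha N\ge8$, then the probability that $N$ independent samples all miss some member of measure greater than $\alpha$ is at most $2\Pi\,2^{-\alpha N/2}$.

Apply this to the sets $\{v_j:\mathrm{dem}(v_j,p)\ne\mathrm{dem}(v_j,p')\}$ with $p,p'\in\mathcal P_j$. Counting pairs of sign vectors, we may take $\Pi=(5tN)^{2d}$. When $p'=\bar p$, the set contains no sample. Put
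$$\alpha_0=\frac2N\log_2(2\Pi),\qquad Y_j=\frac N2\max\{\alpha_j-\alpha_0,0\}.$$
Then $\Pr[Y_j>x]\le2^{-x}$ for all $x\ge0$, so $\mathbb E\,2^{Y_j/2}\le2$. By convexity, the average $\bar Y$ of the $Y_j$ also satisfies $\mathbb E\,2^{\bar Y/2}\le 2$. Markov's inequality gives $\bar Y\le2\log_2(4/\delta)$ with probability at least $1-\delta/2$. On this event,
$$\frac1n\sum_j\Big(\alpha_j+\frac1N\Big)\le\frac{4d\log_2(5tN)+4\log_2(4/\delta)+3}{N}\le7\gamma(N,\delta)^2.\tag{3}$$

Now let $M\in\mathcal M$ have maps $\mu_j$, and let $\sigma_j(v_{-j})$ be the distribution of $\bar p$ when $p\sim\mu_j(v_{-j})$. At a profile $v$, couple $y_j$ with a response to $\sigma_j(v_{-j})$ as follows. If $\mathrm{dem}(v_j,p)=\mathrm{dem}(v_j,\bar p)$, select the same entry in both menus and couple its two lotteries optimally. By Definition 3.3, the expected distance is then at most $H/N+C/N=B/N$. Otherwise, select any demanded entry of $\bar p$, at distance at most $B$.

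When $v\sim\mathcal D$, the menu $p$ is independent of $v_j$, so the second case has probability at most $\alpha_j$. The lemma follows from (1) and (3). ∎

We now describe the main step of the algorithm. Let $s^1,\dots,s^N$ be the remaining samples. Put $a=2d\ln(2tN)$, so that $\ln|A_j|\le a$, and put $\lambda=\sqrt{8a/N}/B$. Let $\mu^1_j(v_{-j})$ be uniform on $A_j$. For $k=1,\dots,N$, define at all profiles
$$g^k_j(v)=g_j\big(v;\mu^k(v)\big),\qquad
\mu^{k+1}_j(v_{-j})[p]\ \propto\ \mu^k_j(v_{-j})[p]\cdot\exp\Big(\lambda\,g^k_j(s^k_j,v_{-j})[p]\Big).\tag{4}$$
The update for buyer $j$ replaces his bid by his $k$th sampled valuation and leaves the other bids in place. Thus $\mu_j^{k+1}$ is again a function of $v_{-j}$ alone, and it has full support. Finally, let $\hat\mu_j=\frac1N\sum_{k=1}^N\mu^k_j$.

**Lemma 3.8.** *Fix the sets $A_j$ and any maps $v_{-j}\mapsto\sigma_j(v_{-j})\in\Delta(A_j)$. With probability at least $1-\delta/2$ over $s^1,\dots,s^N$,*
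$$\mathbb E_{v\sim\mathcal D}\,W(v;\hat\mu(v))\ \ge\ \mathbb E_{v\sim\mathcal D}\,W(v;\sigma(v))-\sqrt3\,nB\,\gamma(N,\delta).$$

*Proof.* For fixed $j$ and $v_{-j}$, update (4) is the exponential weights algorithm with at most $e^a$ experts and gains in $[0,B]$. On every sequence of gains, its regret is at most $a/\lambda+\lambda NB^2/8=B\sqrt{Na/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Define
$$Z_k=\sum_j\ \mathbb E_{v_{-j}\sim\mathcal D_{-j}}\Big\langle g^k_j(s^k_j,v_{-j}),\ \sigma_j(v_{-j})-\mu^k_j(v_{-j})\Big\rangle .$$
Averaging the regret bound over $v_{-j}$ and summing over $j$ gives, for every sequence of samples,
$$\sum_{k=1}^N Z_k\le nB\sqrt{Na/2}.\tag{5}$$

The functions $\mu^k$ and $g^k$ are determined by $s^1,\dots,s^{k-1}$. Because the buyers are independent, $(s_j^k,v_{-j})$ has distribution $\mathcal D$ for every $j$. Therefore
$$\begin{aligned}
\mathbb E\big[Z_k\mid s^1,\dots,s^{k-1}\big]
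&=\mathbb E_{v\sim\mathcal D}\sum_j\big\langle g^k_j(v),\ \sigma_j(v_{-j})-\mu^k_j(v_{-j})\big\rangle\\
&\ge\ \mathbb E_{v\sim\mathcal D}\big[W(v;\sigma(v))-W(v;\mu^k(v))\big],
\end{aligned}$$
where the inequality is (2).

Each $Z_k$ lies in $[-nB,nB]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ the sum of these conditional expectations exceeds $\sum_kZ_k$ by at most $nB\sqrt{2N\ln(2/\delta)}$. Combining this with (5) and the concavity of $W$, we obtain
$$\mathbb E_{v}\big[W(v;\sigma(v))-W(v;\hat\mu(v))\big]\le nB\left(\sqrt{\frac{d\ln(2tN)}{N}}+\sqrt{\frac{2\ln(2/\delta)}{N}}\right).$$
By Cauchy–Schwarz, the right side is at most $\sqrt3\,nB\,\gamma(N,\delta)$. ∎

*Proof of Theorem 3.5.* On bids $v$, the mechanism $\hat M$ draws the outcomes from an optimal solution of the program $W(v;\hat\mu(v))$. For every set of samples, $\hat M\in\mathcal M$ and $\mathrm{profit}_{\hat M}(v)=W(v;\hat\mu(v))$.

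Write $\gamma=\gamma(N,\delta)$. The profits of any two members of $\mathcal M$ differ by at most $nB$, so we may assume $\gamma\le1/4$. Fix $M\in\mathcal M$ within $nB\gamma/2$ of the supremum. Apply Lemma 3.7 to $M$. Then, conditionally on the first $N$ samples, apply Lemma 3.8 to the resulting maps. With probability at least $1-\delta$, the total loss is at most $nB(\gamma/2+7\gamma^2+\sqrt3\gamma)\le4nB\gamma$. ∎

Although (4) is defined at infinitely many profiles, running $\hat M$ is a finite computation. On bids $v$, the recursion visits only the at most $(N+1)^n$ profiles that can be assembled from $v$ and $s^1,\dots,s^N$.

### 3.3 Delineable menu classes

We now apply Theorem 3.5. The two lemmas below are proved in Appendix A.

#### 3.3.1 Deterministic mechanisms

**Lemma 3.9.** *The menus that set one price per bundle are $(K-1,K^2)$-delineable. For these menus, $\mathcal M$ contains every deterministic, DSIC, IR mechanism.*

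**Corollary 3.10.** *From $\tilde O(K/\epsilon^2)$ samples one can learn a DSIC, IR mechanism whose profit, with high probability, is at most $\epsilon nB$ below that of the best deterministic, DSIC, IR mechanism. For unit-demand buyers, $\tilde O(m/\epsilon^2)$ samples suffice.*

#### 3.3.2 Lotteries, entry fees, and two-part tariffs

**Lemma 3.11.** *The following menu classes are delineable.*

1. *Menus of $\ell$ lotteries over bundles are $(\ell K,(\ell+1)^2+K)$-delineable.*
2. *For an additive buyer, menus of $\ell$ lotteries that award the items independently are $(\ell(m+1),(\ell+1)^2+m)$-delineable.*
3. *Item prices with an entry fee are $(m+1,4^m)$-delineable.*
4. *Menus of $\ell$ two-part tariffs over $\kappa$ units are $(2\ell,(\ell\kappa+1)^2)$-delineable.*

Together with Theorem 3.5, this gives the rest of Table 1.

## 4 Guarantees under limited supply

In this section production is free, so profit equals revenue, but only the allocations in a set $\mathcal F$ are *feasible*. We assume that $\mathcal F$ contains every allocation that serves at most one buyer. A mechanism *oversells* when it outputs an allocation outside $\mathcal F$.

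Let $\mathrm{OPT}_{\mathcal F}$ be the supremum of the revenue over the mechanisms in $\mathcal M$ that never oversell. We assume that such a mechanism exists, as it does for every class in Section 3.3. For bundle prices, $\mathrm{OPT}_{\mathcal F}$ is at least the revenue of every feasible, deterministic, DSIC, IR mechanism. The proofs for this section are in Appendix B.

We first charge a penalty for overselling and apply Theorem 3.5. A large penalty increases the statistical error, but mixing the mechanisms learned under different penalties avoids this loss.

**Theorem 4.1.** *Suppose each buyer's menu class is $(d,t)$-delineable. Given $\delta$ and $3N$ samples, one can learn a mechanism in $\mathcal M$ that, with probability at least $1-\delta$, has revenue at least $\mathrm{OPT}_{\mathcal F}-O(nH\gamma(N,\delta))$ and oversells with probability $O(n\gamma(N,\delta))$ under $\mathcal D$.*

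Cancelling all sales whenever this mechanism oversells would distort incentives. The next lemma removes the distortion. It adds rare rounds in which one buyer receives, in distribution, exactly the sales he loses to cancellation.

**Lemma 4.2.** *Suppose $M\in\mathcal M$ oversells with probability $\beta$ under $\mathcal D$, and let $k\ge1$ be an integer. There is a mechanism that uses $M$ and at most $nk+1$ fresh samples, never oversells, and is BIC and interim IR. Its revenue is at least that of $M$ minus $n^2H(k\beta+1/k)$.*

Here the fresh samples are part of the mechanism's internal randomness. The buyers do not see them, and utilities and revenue are averaged over them. If the menus contain no lotteries, a truthful buyer has nonnegative utility in every realization.

**Corollary 4.3.** *For $\epsilon\in(0,1)$, $\tilde O(n^6d\log (2t)/\epsilon^4)$ samples suffice to obtain a BIC, interim IR mechanism that never oversells and, with high probability, has revenue at least $\mathrm{OPT}_{\mathcal F}-\epsilon nH$.*

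For unit-demand buyers with arbitrarily correlated values and one unit of each item, this bound is nearly linear in $m$.

## 5 Lower bounds

The proofs for this section are in Appendix C. A standard testing argument shows that Corollary 3.10 is tight for unit-demand buyers.

**Theorem 5.1.** *Consider $n$ unit-demand buyers with $H=1$ and no costs or supply constraints. Suppose a learner takes $N\ge m$ samples and outputs a DSIC, IR mechanism. On some product distribution, its expected revenue is at least $\frac{n}{24}\sqrt{m/N}$ below that of the best non-anonymous item prices.*

The next theorem shows that the guarantees of Theorem 4.1 and Corollary 4.3 cannot be combined. It also shows that the probability of overselling cannot in general decay faster than polynomially.

**Theorem 5.2.** *There is a constant $c_0>0$ such that for every $m$ there is a downward-closed set $\mathcal F$, for two unit-demand buyers with $H=8$, with the following property. Suppose a learner takes $1\le N\le c_02^{m/4}$ samples and always outputs an IR, $0.01$-DSIC mechanism. Suppose that on every product distribution its expected revenue is at most $10^{-4}$ below that of the best feasible, deterministic, DSIC, IR mechanism. Then on some product distribution it oversells with probability at least $c_0/N^2$.*

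In particular, such a learner needs $2^{\Omega(m)}$ samples if it never oversells. In the same setting, Corollary 4.3 gives a feasible BIC mechanism from $\tilde O(m)$ samples.

In the construction, each buyer has rare types that carry long labels. Selling to the common types leaves the rare types a rent, and both buyers' rents can be delivered together only when their labels differ. If the two buyers' labels come from disjoint random halves of the label set, a mechanism that knows the halves never meets a conflict. A learner cannot identify the halves, so it must guard against a conflict at every label.

## 6 Comparison of our results to prior research

Balcan et al. (2017) bound the error for affine maximizers by $\tilde O(U\sqrt{n^{m+1}m/N})$, where $U$ is the maximum profit. With correlated buyers, uniform convergence for that class requires $\Omega(n^m)$ samples (Balcan et al., 2016). With independent buyers and bounded marginal costs, our error is $\tilde O(nB\sqrt{2^m/N})$ against all deterministic truthful mechanisms. They also note that their approach gives pessimistic bounds for item prices with entry fees, because that class has exponentially many parameters. Lemma 3.11 gives a polynomial bound even when the prices and fees depend arbitrarily on the other bids. Their bounds have advantages of their own: they allow correlated buyers, respect hard supply constraints, and apply to any optimization procedure.

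Gonczarowski and Weinberg (2018) and Brustle et al. (2020) compete with all randomized mechanisms. They restrict the correlation between items and obtain approximate incentives when there are several buyers. We allow any correlation between items and obtain exact incentives, but we restrict the benchmark's menus. The lower bound of Dughmi et al. (2014) shows that some such restriction is necessary.

For independent unit-demand buyers and one unit of each item, Chawla et al. (2022) show that sequential item pricing earns half of the optimal ex ante item-pricing revenue. That quantity is an upper bound on the revenue of any deterministic truthful mechanism. Combined with the bounds of Balcan et al. (2017), this yields half of the optimal deterministic revenue, up to an additive error, from polynomially many samples. Their mechanism is DSIC and feasible. To our knowledge, Theorem 4.1 and Corollary 4.3 are the first polynomial bounds that approach the full benchmark.

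## 7 Conclusion

With independent buyers and bounded marginal costs, the number of samples needed to learn a truthful mechanism is controlled by the complexity of one buyer's menu. The dependence of that menu on the other bids can be learned without a parametric model, even though it destroys uniform convergence. Under hard supply constraints, polynomial bounds persist if one accepts either rare overselling or Bayesian incentives, and in general some such relaxation is needed.

Several questions remain. The constraint in Theorem 5.2 is not the one-unit-per-item constraint, and we do not know whether the theorem holds in that case. The exponents in Corollary 4.3 are probably not optimal. It would also be useful to identify cost functions for which update (4) can be approximated efficiently, given an algorithm for the single-buyer problem.

## A Proofs from Section 3

We represent each price or fee as $2H$ times a parameter in $[0,1]$. Capping at $2H$ changes no demand set, since an entry that costs more than $H$ is never demanded. In each class below, the expected utility of an entry is affine in the parameters. The pairwise differences of these utilities therefore satisfy the first condition of Definition 3.3.

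*Proof of Lemma 3.9.* There are at most $K-1$ prices and $\binom K2$ pairs of entries. Each price is $2H$-Lipschitz in the parameters, and the lotteries are constant. This proves delineability.

Now fix a deterministic, DSIC, IR mechanism and fix $v_{-j}$. We apply the taxation principle. Two bids of buyer $j$ that win the same bundle must pay the same amount, or the one that pays more would misreport. By IR this amount is at most $H$, and it is 0 for the empty bundle. Use these amounts as prices, and price every other nonempty bundle at $2H$. By DSIC and IR, each bid receives an entry that it demands from this menu. ∎

*Proof of Lemma 3.11.* In part 1, each of the $\ell$ lotteries has a price and at most $K-1$ free probabilities. There are $\ell+1$ entries, and each lottery is $K$-Lipschitz in total variation.

In part 2, each lottery has a price and $m$ probabilities. Expected utility is affine because the buyer is additive. Coupling the items one at a time shows that each lottery is $m$-Lipschitz in total variation.

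In part 3, there are $2^m$ entries. A nonempty bundle costs the fee plus its item prices. This is $2(m+1)H$-Lipschitz, and $2(m+1)\le4^m$.

In part 4, there are $\ell\kappa+1$ entries: one for each tariff and positive quantity, and the empty entry. Prices are $2(\kappa+1)H$-Lipschitz, and $2(\kappa+1)\le(\ell\kappa+1)^2$. ∎

## B Proofs from Section 4

*Proof of Theorem 4.1.* Let $b=\lceil\log_2N\rceil$, $\delta'=\delta/(3(b+1))$, and $\xi=4n\gamma(N,\delta')$. Then $\xi=O(n\gamma(N,\delta))$.

For $i=0,\dots,b$, let $L_i=2^iH$. Apply Theorem 3.5 to the first $2N$ samples with the cost $c(Q)=L_i\cdot\mathbf 1[Q\notin\mathcal F]$, for which $B\le2L_i$. Call the result $M_i$, its revenue $R_i$, and its overselling probability $\beta_i$. A mechanism that never oversells pays no penalty. Hence, except with probability $(b+1)\delta'$,
$$R_i\ \ge\ \mathrm{OPT}_{\mathcal F}+L_i\beta_i-2L_i\xi\qquad\text{for all }i.\tag{6}$$

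We claim that some mixture of the $M_i$ has revenue at least $\mathrm{OPT}_{\mathcal F}-2H\xi$ and oversells with probability at most $4\xi$. If $\beta_0\le4\xi$, then $M_0$ qualifies.

Otherwise, note that $R_b\le nH$ and $\mathrm{OPT}_{\mathcal F}\ge0$, so (6) gives $\beta_b\le n/N+2\xi\le3\xi$. Thus $\beta_i>4\xi\ge\beta_{i+1}$ for some $i$. Mix $M_i$ and $M_{i+1}$ so that the overselling probability is exactly $4\xi$. Both penalties lie in $[L_i,2L_i]$, so by (6) the mixture has revenue at least
$$\mathrm{OPT}_{\mathcal F}+L_i\cdot4\xi-4L_i\xi=\mathrm{OPT}_{\mathcal F}.$$
This proves the claim.

Use the last $N$ samples to estimate every $R_i$ and $\beta_i$. By Hoeffding's inequality, except with probability $2(b+1)\delta'$, the errors are at most $H\xi$ and $\xi$ respectively. The same error bounds then hold for all mixtures.

Output the mixture with the largest estimated revenue among those whose estimated overselling probability is at most $5\xi$, or $M_0$ if there is none. The mixture from the claim is a candidate. So the output has revenue at least $\mathrm{OPT}_{\mathcal F}-4H\xi$ and oversells with probability at most $6\xi$. ∎

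*Proof of Lemma 4.2.* A *trial* for buyer $j$ with bid $b$ draws a fresh $v'_{-j}\sim\mathcal D_{-j}$ and runs $M$ on $(b,v'_{-j})$. The trial *fails* if $M$ oversells. Let $f_j(b)$ be the probability of failure. To *test* a bid, we run $k$ independent trials and *flag* the bid if any of them fails.

The new mechanism runs exactly one of the following rounds. A buyer who is not assigned an outcome receives nothing and pays nothing.

- **Main round**, with probability $\frac{k+1}{k+1+n}$. Run $M$ on the bids, and independently test every bid. Buyer $j$ keeps his outcome if no other bid is flagged and, in addition, either the allocation is feasible or his own bid is flagged.
- **Make-up round for buyer $j$**, with probability $\frac1{k+1+n}$ for each $j$. Run $k+1$ trials for his bid. If exactly one fails, test the $n-1$ simulated opponents in that trial. If none of them is flagged, buyer $j$ receives his outcome from that trial.

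Each round uses at most $nk+1$ samples. The final allocation is either a feasible output of $M$ or serves at most one buyer, so it lies in $\mathcal F$.

Fix buyer $j$ and a bid $b$, and let the others bid truthfully. In the main round, let $G$ be the event that no other bid is flagged. Let $\nu_b$ be the distribution of $j$'s outcome under $M$ restricted to $G$, viewed as a measure of mass at most 1. Let $\nu'_b$ be its further restriction to the event that $M$ oversells.

Buyer $j$'s own test is independent of these events. Hence the outcome he keeps in the main round has measure
$$\nu_b-(1-f_j(b))^k\,\nu'_b.$$
The outcome he receives in his make-up round has measure
$$(k+1)(1-f_j(b))^k\,\nu'_b.$$
Weighting by the probabilities of the two rounds, the terms in $\nu'_b$ cancel, and the total is $\frac{k+1}{k+1+n}\nu_b$.

Given $v_{-j}$, the event $G$ is independent of the run of $M$ on the bids, and its probability does not depend on $b$. So buyer $j$'s expected utility with true valuation $v_j$ is
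$$\frac{k+1}{k+1+n}\ \mathbb E_{v_{-j}}\Big[\Pr[G\mid v_{-j}]\cdot u_j(v_j;b,v_{-j})\Big],$$
where $u_j(v_j;b,v_{-j})$ is his expected utility in $M$. Since $M$ is DSIC and IR, this expression is maximized at $b=v_j$ and is nonnegative there. If the menus contain no lotteries, every outcome assigned to a truthful buyer is an entry he demands, so it has nonnegative utility.

Finally, $\mathbb E f_j(v_j)=\beta$ for each $j$, so some truthful bid is flagged with probability at most $nk\beta$. Total payments are at most $nH$. Restricting each buyer to his event $G$ therefore loses at most $n^2Hk\beta$ in revenue. The factor $\frac{k+1}{k+1+n}$ loses at most a further $n^2H/k$. ∎

*Proof of Corollary 4.3.* Let $k=\lceil4n/\epsilon\rceil$. Choose $N$ so that Theorem 4.1 loses at most $\epsilon nH/2$ and gives $\beta\le1/k^2$. It suffices that $\gamma(N,\delta)$ be a small constant times $\epsilon^2/n^3$. Lemma 4.2 then loses at most $2n^2H/k\le\epsilon nH/2$. ∎

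## C Proofs from Section 5

*Proof of Theorem 5.1.* Let $\tau=\frac13\sqrt{m/N}$, and draw independent uniform signs $\theta_{ji}$. Buyer $j$ wants one uniformly random item $i$ and values the others at 0. His value for $i$ is 1 with probability $h=(1+\theta_{ji}\tau)/2$, and $1/2$ otherwise. Conditionally on $i$, the best item prices earn $\max\{1/2,h\}$ from him.

Fix $j$, $i$, and all signs other than $\theta_{ji}$. Let $x$ be the probability that the learned mechanism gives item $i$ to the type with value $1/2$ for it, averaged over $v_{-j}$. By IR, this type pays at most $x/2$. The type with value 1 can imitate it and obtain utility at least $x/2$, so it pays at most $1-x/2$. The conditional revenue is thus at most $x/2+(1-x)h$. The shortfall is at least $x\tau/2$ if $\theta_{ji}=1$, and at least $(1-x)\tau/2$ if $\theta_{ji}=-1$.

The Kullback–Leibler divergence between the two distributions of the samples is
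$$\frac Nm\,\tau\ln\frac{1+\tau}{1-\tau}\le\frac{3N\tau^2}{m}=\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two expectations of $x$ therefore differ by at most $1/2$, and the average shortfall is at least $\tau/8$. Averaging over $i$ and summing over $j$ gives $n\tau/8$. Some choice of signs attains at least this average. ∎

*Proof of Theorem 5.2.* Let $k=\lceil\log_2(6\cdot10^6N^2)\rceil$. If $c_0$ is small enough, then $m\ge2k+2$. Name $2k+2$ of the items $a$, $w$, and $z_{i,b}$ for $i\in[k]$ and $b\in\{0,1\}$. Any other items have value 0 for the types below. An allocation is feasible if it serves at most one buyer, or if it gives both buyers a copy of the same item other than $a$.

For a label $s\in\{0,1\}^k$, let
$$Z_1(s)=\{z_{i,s_i}:i\in[k]\},\qquad Z_2(s)=\{z_{i,1-s_i}:i\in[k]\}.$$
The sets $Z_1(s)$ and $Z_2(s')$ intersect if and only if $s\ne s'$. Put $\rho=10^{-3}$ and $\eta=0.01$. Buyer $j$ has the following types.

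| Type | Value for $a$ | Value for $w$ | Value for the $z$-items | Probability |
|---|---|---|---|---|
| $\mathsf{low}$ | 3 | 2 | 0 | $1-2\rho$ |
| $\mathsf{mid}_s$ | 4 | 0 | 1 on $Z_j(s)$, otherwise 0 | $\rho$ in total |
| $\mathsf{top}$ | 8 | 0 | 2 | $\rho$ |

Under the product distribution $\mathcal D^0$, each buyer's label is uniform. For a function $\theta:\{0,1\}^{k-1}\to\{0,1\}$, the product distribution $\mathcal D^\theta$ draws the first $k-1$ bits $r$ of a label uniformly. It sets the last bit to $\theta(r)$ for buyer 1 and to $1-\theta(r)$ for buyer 2. Under $\mathcal D^\theta$, the two buyers never have the same label.

**Step 1: a feasible deterministic mechanism for $\mathcal D^\theta$.** Offer each buyer a menu that depends on the opponent's bid.

- Against $\mathsf{low}$, offer $w$ at price 2 and $a$ at price 8. Then $\mathsf{low}$ buys $w$, $\mathsf{mid}$ buys nothing, and $\mathsf{top}$ buys $a$.
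- Against a $\mathsf{mid}$ type in the opponent's support, offer $a$ at price 3 and every $z$-item for free. Then $\mathsf{low}$ and $\mathsf{top}$ buy $a$. If both buyers bid $\mathsf{mid}$ types from their supports, with labels $s\ne s'$, both take the same item from $Z_1(s)\cap Z_2(s')$.
- Against any other bid, offer nothing.

A bid outside the buyer's support receives any entry it demands. Every listed choice maximizes utility, so the mechanism is DSIC and IR. Both buyers are served only at $(\mathsf{low},\mathsf{low})$ and at pairs of supported $\mathsf{mid}$ types, so it never oversells. It earns 4 at $(\mathsf{low},\mathsf{low})$, 8 when $\mathsf{low}$ meets $\mathsf{top}$, and 3 when $\mathsf{low}$ meets $\mathsf{mid}$. Its revenue is therefore at least
$$R^*=4(1-2\rho)^2+22\rho(1-2\rho).$$

**Step 2: an upper bound under $\mathcal D^0$.** Let $M$ be IR and $\eta$-DSIC. Let $I(v)$ be its probability of overselling at $v$, and let $\beta=\mathbb E_{v\sim\mathcal D^0}I(v)$. We show that its revenue under $\mathcal D^0$ is at most
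$$R^*-2\cdot10^{-4}+350\cdot2^k\beta.\tag{7}$$

Fix a label $s$, and write $I_s=I(\mathsf{mid}_s,\mathsf{mid}_s)$. At this profile, let $x_j$ be the probability that buyer $j$ receives an item in $\{a\}\cup Z_j(s)$. No feasible allocation does this for both buyers, so $x_1+x_2\le1+I_s$.

At the profile $(\mathsf{low},\mathsf{mid}_s)$, let $q_a$ and $q_w$ be the probabilities that buyer 1 receives $a$ and $w$. Let $V_1(s)=3q_a+2q_w$ be his expected value. The difference between his valuations $\mathsf{mid}_s$ and $\mathsf{low}$ is 1 on $\{a\}\cup Z_1(s)$, is $-2$ on $w$, and is 0 elsewhere. Adding the two incentive constraints between these types, with buyer 2 bidding $\mathsf{mid}_s$, gives $q_a-2q_w\le x_1+2\eta$. Hence
$$V_1(s)=\tfrac83(q_a+q_w)+\tfrac13(q_a-2q_w)\le\tfrac13(8+x_1+2\eta).$$
The same argument applies to buyer 2's expected value $V_2(s)$ at $(\mathsf{mid}_s,\mathsf{low})$. Thus
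$$V_1(s)+V_2(s)\le\tfrac13(17+4\eta+I_s).\tag{8}$$

Let $u$ be buyer 1's expected utility at $(\mathsf{top},\mathsf{low})$. Type $\mathsf{top}$ values every item at least twice as much as $\mathsf{mid}_s$ does. Suppose buyer 1's expected payment at $(\mathsf{mid}_s,\mathsf{low})$ is $\pi$. By IR, his expected value there is at least $\pi$, so $\mathsf{top}$ would obtain utility at least $2\pi-\pi$ by bidding $\mathsf{mid}_s$. Therefore $\pi\le u+\eta$.

Welfare never exceeds 16. Using IR, we obtain the following bounds on the expected revenue at a profile $v$.

- At $(\mathsf{low},\mathsf{low})$, feasible welfare is at most 4, so revenue is at most $4+16I(v)$.
- At $(\mathsf{top},\mathsf{low})$, feasible welfare is at most 8, so revenue is at most $8-u+16I(v)$.
- At $(\mathsf{mid}_s,\mathsf{low})$, revenue is at most $u+\eta+V_2(s)$.
- When neither buyer is $\mathsf{low}$, which has probability $4\rho^2$, revenue is at most 16.

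The symmetric bounds hold with the buyers exchanged. Since $\mathsf{top}$ and $\mathsf{mid}$ are equally likely, the terms in $u$ cancel. Let $\bar I$ be the average of $I_s$ over $s$. By (8), the revenue is at most
$$4(1-2\rho)^2+\rho(1-2\rho)\Big(16+2\eta+\frac{17+4\eta+\bar I}{3}\Big)+64\rho^2+16\beta.$$
The term in large parentheses equals $21.7+\bar I/3$. Each profile $(\mathsf{mid}_s,\mathsf{mid}_s)$ has probability $\rho^24^{-k}$, so $\bar I\le2^k\beta/\rho^2$. Since $0.3\rho(1-2\rho)-64\rho^2>2\cdot10^{-4}$ and $\frac1{3\rho}+16<350$, we obtain (7).

**Step 3: the learner cannot tell the distributions apart.** Consider $N+1$ profiles, namely the samples and the actual bids. In one experiment they are drawn from $\mathcal D^0$. In the other they are drawn from $\mathcal D^\theta$ for a uniformly random $\theta$.

The kinds of the types and the label prefixes have the same distribution in both experiments. If the at most $2N+2$ prefixes are distinct, the last bits are independent and uniform in both. The total variation distance between the experiments is therefore at most
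$$\binom{2N+2}{2}2^{1-k}\le\frac{16N^2}{2^k}.$$
Expected revenue at any profile lies in $[0,16]$. So the learner's expected revenues in the two experiments differ by at most $256N^2/2^k<5\cdot10^{-5}$.

By Step 1 and the hypothesis, the learner earns at least $R^*-10^{-4}$ in the second experiment. It thus earns at least $R^*-1.5\cdot10^{-4}$ under $\mathcal D^0$. Taking the expectation of (7) over the learned mechanism gives
$$350\cdot2^k\,\mathbb E[\beta]\ge5\cdot10^{-5}.$$
Since $2^k\le1.2\cdot10^7N^2$, the learner oversells under $\mathcal D^0$ with probability at least $c_0/N^2$, provided $c_0$ is a small enough absolute constant. ∎
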